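# When Pilot and Automation Adapt Together: An Exact Stability Condition for Delayed Gradient Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when several agents with gradient adaptive laws and constant reaction delays, such as a pilot and an autopilot, keep their parameters bounded for all regressor signals of a given size. For agents that are irreducibly coupled through a stable linear time-invariant system, one frequency domain inequality is shown to be necessary and sufficient. Delays, gains and signal sizes enter it through a single number per agent. When it fails, exponentially growing solutions are constructed. In particular, agents that learn from one scalar error must have proportional paths to that error. The nonlinear pilot model of Tohidi and Yildiz is then placed in parallel with a standard adaptive autopilot. For every positive delay, unless the plant already has the reference state matrix, a sinusoidal command and suitably shaped, arbitrarily small gains make exact tracking locally unstable, although each agent is stable alone. Local stability is recovered when the automation acts through the pilot's command.

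## I. INTRODUCTION

When an aircraft is damaged, its pilot starts to adapt. If the aircraft carries an adaptive controller, that controller adapts at the same time. Neither knows the parameters of the other, and the pilot's corrections arrive only after a reaction delay. Safe cooperation between humans and automation therefore depends on two questions: how much delay adaptation can tolerate, and whether two learners that are safe separately remain safe together.

Pilot behavior in tracking tasks is commonly described by the crossover model [2], and rule-based adaptive extensions are given in [3]. In [1], a pilot model is obtained from model reference adaptive control, building on [4] and [5]. It follows an approximation of the crossover model if the delay is below a number $\tau^*$ that depends on the initial conditions. This is a sufficient condition only. A designer can avoid such a restriction by changing the adaptive law [6], but the law of a human is not a design variable. An adaptive controller is analyzed with a fixed pilot in [7], and as the inner loop of an adaptive pilot in [8].

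Interacting learners are also studied in other settings. In [9], it is shown that weak interconnections can destabilize decentralized adaptive schemes, and sufficient conditions are derived. Eigenvalue tests for a fixed task or operating point appear in [10] and [11]. For slow adaptation with a given regressor, stability is decided by averaging [12], [13]. In [14], positive realness up to a constant scaling is shown to suffice for multivariable adaptation.

In this paper, both questions are answered for gradient laws, in the worst case over regressors. The *load* of an agent is the largest gain-weighted energy of its regressor during one reaction delay. Theorem 1 gives a necessary and sufficient condition on the loads, for any number of irreducibly coupled agents with any number of control axes. It shows that the delay restriction in [1] is not an artifact of the proof. It also reveals an obstruction that small gains do not remove: a predicting pilot and an autopilot reach the tracking error through different dynamics, even when they use the same control channel. Theorems 2 and 3 confirm both effects locally in the nonlinear closed loop.

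The sufficiency proof is a passivity argument in the tradition of [13]. The separation step is borrowed from the theory of structured time-varying uncertainty [15], [16]. There, the destabilizing element may be any operator of bounded gain, whereas here it must be a gradient learner. The main new tool, Lemma 2, shows that such a learner can realize the worst case.

Section II describes the pilot and the automation, and Section III derives their error model. The exact condition is proved in Section IV. Section V treats the nonlinear loop, and Section VI contains a summary.

## II. PROBLEM STATEMENT

Consider the combined neuromuscular and plant dynamics, and the reference model,

$$\dot x(t)=Ax(t)+Bu(t-\tau)+B_mu_a(t),\qquad \dot x_m(t)=A_mx_m(t)+B_mr(t-\tau), \tag{1}$$

where $x\in\mathbb R^n$, $u\in\mathbb R$ is the pilot's decision, $u_a\in\mathbb R$ is the autopilot input and $\tau>0$. The command $r$ is bounded and continuous on $\mathbb R$, and $x_m$ is the bounded solution on $\mathbb R$.

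**Assumption 1.** The pair $(A,B)$ is controllable, $A_m$ is Hurwitz, and $B=k^*B_m$, $A+B_mK=A_m$ for some scalar $k^*$ and row vector $K$.

These are the matching conditions of [1]. Let $A_m^TP+PA_m=-Q$ with $Q\succ0$, and define $e=x-x_m$ and $\varepsilon=B_m^TPe$. The pilot's decision is given by

$$k(t)u(t)=\theta(t)x(t)+\int_{-\tau}^0\lambda(t,\eta)u(t+\eta)\,d\eta+r(t)+r_a(t), \tag{2}$$

where $r_a$ is a cue from the automation. The ideal parameters are $k^*$, $\theta^*=Ke^{A\tau}$ and $\lambda^*(\eta)=Ke^{-A\eta}B$. The parameter error (a row) and the regressor (a column) are

$$\Theta_h=(\theta-\theta^*,\ k^*-k,\ \lambda-\lambda^*),\qquad \phi_h(t)=\big(x(t-\tau),\ u(t-\tau),\ u(t-\tau+\cdot)\big),$$

both in $\mathbb R^{n+1}\times L^2[-\tau,0]$. The automation has a parameter row $\Theta_a\in\mathbb R^{1\times(n+1)}$ and acts in one of two ways.

* **Direct autopilot:** $\phi_a(t)=(x(t),r(t-\tau))$, $u_a=\Theta_a\phi_a$ and $r_a=0$.
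* **Flight director:** $\phi_a(t)=(x(t-\tau),r(t-\tau))$, $r_a(t)=\Theta_a(t)\phi_a(t+\tau)$ and $u_a=0$.

Both agents use gradient laws,

$$\dot\Theta_i^T=-\Gamma_i\phi_i\,\varepsilon,\qquad i\in\{h,a\}, \tag{3}$$

with bounded, symmetric, uniformly positive gains $\Gamma_i$. With no automation, $\Gamma_h=I$ and $k=K_r^{-1}$, this is the model of [1]. Its projection, which is inactive near the ideal parameters, is omitted.

The *ideal solution* is $\Theta_h=0$, $\Theta_a=0$, $x^\circ=x_m$ and $k^*u^\circ(t)=Kx_m(t+\tau)+r(t)$. Its regressors are denoted by $\phi_i^\circ$. Its stability is meant in the sense of Lyapunov. The initial data are the parameters, together with continuous histories of $x$ on $[-\tau,0]$ and of $u$ on $[-2\tau,0]$ in the supremum norm.

## III. ERROR MODEL AND ITS PARAMETERS

Let $v_h(t)=\Theta_h(t-\tau)\phi_h(t)$. Solving (1) over $[t-\tau,t]$ and using (2) gives, for $t\ge\tau$,

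$$k^*u(t-\tau)=Kx(t)+r(t-\tau)+v_h(t)+r_a(t-\tau)-K\int_0^\tau e^{A\eta}B_mu_a(t-\eta)\,d\eta. \tag{4}$$

Put $v_a=u_a$ for the direct autopilot and $v_a(t)=r_a(t-\tau)$ for the flight director. Then

$$\dot e=A_me+B_m(v_h+Fv_a), \tag{5}$$

where $F=1$ for the flight director, and

$$F(s)=1-\int_0^\tau Ke^{A\eta}B_m\,e^{-s\eta}\,d\eta \tag{6}$$

for the direct autopilot. The integral appears because the pilot's prediction does not include the autopilot input.

The transfer function from $v_h$ to $\varepsilon$ is $w(s)=B_m^TP\xi(s)$, where $\xi(s)=(sI-A_m)^{-1}B_m$. For any scalar transfer function $w$, define

$$\nu(w)=\inf\{\operatorname{Re}(1/w(j\omega)):\ w(j\omega)\ne0\}.$$

In the present case $2\operatorname{Re}w=\xi^*Q\xi$ on the imaginary axis, so $\nu\ge\lambda_{\min}(Q)/(2|PB_m|^2)>0$. This lower bound is the constant used in [1].

Equations (3) and (5) are a special case of the following model, with $m$ agents:

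$$v_i(t)=\Theta_i(t-\tau_i)\phi_i(t),\qquad \dot\Theta_i(t)=-\varepsilon_i(t)\phi_i(t)^T,\qquad \varepsilon=Wv. \tag{7}$$

Here $v_i,\varepsilon_i\in\mathbb R^{p_i}$, $\tau_i\ge0$, and $\phi_i$ is a measurable, locally bounded signal in a real Hilbert space. Gains are absorbed by replacing $\phi_i$ with $\Gamma_i^{1/2}\phi_i$ and $\Theta_i$ with $\Theta_i\Gamma_i^{-1/2}$. The coupling is

$$(Wv)(t)=W_0v(t)+\int_0^\infty G(\eta)v(t-\eta)\,d\eta,$$

with $W_0$ real and $G$ real and integrable. Its frequency response is written $W(j\omega)$.

In a solution, $v$ is locally square integrable and vanishes in the remote past. The first equation in (7) holds for $t\ge0$, and the second for $t\ge-\tau_i$. The values of $v$ for $t<0$ are otherwise arbitrary, and they set the initial state of $W$.

The *load* of agent $i$ is

$$\sup_{t\ge0}\int_{t-\tau_i}^t|\phi_i(s)|^2ds. \tag{8}$$

The agents are *compatible at* $\ell=(\ell_1,\dots,\ell_m)\ge0$ if every solution of (7) has bounded parameters, for all delays and regressors whose loads are at most $\ell_i$.

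**Assumption 2.** No subspace $E_1\times\dots\times E_m$ with $E_i\subset\mathbb R^{p_i}$, other than zero and the whole space, has a complexification that is invariant under every $W(j\omega)$.

For single-axis agents ($p_i=1$), this says that every agent influences every other one, directly or indirectly.

## IV. THE COMPATIBILITY CONDITION

Write $\operatorname{sym}X=(X+X^T)/2$ and $S_i=\Theta_i\Theta_i^T$. Since

$$\Theta_i(t)\phi_i(t)=v_i(t)-\int_{t-\tau_i}^t\varepsilon_i(s)\,\phi_i(s)^T\phi_i(t)\,ds,$$

every solution satisfies, for $t\ge0$,

$$\tfrac12\dot S_i(t)=\operatorname{sym}\Big[-\varepsilon_i(t)v_i(t)^T+\int_{t-\tau_i}^t\big(\phi_i(t)^T\phi_i(s)\big)\,\varepsilon_i(t)\varepsilon_i(s)^Tds\Big]. \tag{9}$$

Let $L=\operatorname{diag}(\ell_iI_{p_i})$. We say that **condition $C(\ell)$** holds if there is a real symmetric $D=\operatorname{diag}(D_1,\dots,D_m)\succ0$, with blocks of sizes $p_i$, such that

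$$DW(j\omega)+W(j\omega)^*D\succeq2\,W(j\omega)^*DL\,W(j\omega)\quad\text{for all }\omega\in\mathbb R. \tag{10}$$

Two lemmas prepare the main theorem. The first turns a failure of $C(\ell)$ into finitely many sinusoids that together supply energy to every agent.

**Lemma 1.** *Let Assumption 2 hold and let $C(\ell)$ fail. Then there are frequencies $\omega_q>0$ and complex vectors $z_q$, $q=1,\dots,N$, such that, with $y_q=W(j\omega_q)z_q$,*

$$\sum_{q=1}^N\operatorname{sym}\operatorname{Re}\big(\ell_i\,y_{qi}y_{qi}^*-y_{qi}z_{qi}^*\big)\succ0,\qquad i=1,\dots,m. \tag{11}$$

*Proof.* As the frequencies, the vectors and $N$ vary, the tuples on the left of (11) form a convex cone. Suppose that it misses the open cone of positive definite tuples. A separating hyperplane gives a nonzero block diagonal $D\succeq0$ with $y^*DLy\le\operatorname{Re}z^*Dy$ whenever $y=W(j\omega)z$ and $\omega>0$. By conjugation and continuity, (10) holds for all $\omega$.

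In particular, $H=DW+W^*D\succeq0$. If $Dz=0$, then $z^*Hz=0$, so $Hz=0$ and hence $DWz=0$. Thus $\ker D$ is invariant under every $W(j\omega)$. Assumption 2 gives $D\succ0$, which contradicts the failure of $C(\ell)$. ∎

The second lemma uses two components of a regressor. A small component makes the agent emit a prescribed waveform. The other lies in the kernel of the delayed parameter. It has no effect on the output, but it adds energy through the integral in (9).

**Lemma 2.** *Fix the delays. Let $\bar v$ and the scalar signals $\psi_i$ be bounded, piecewise continuous and periodic with a common period, with $\psi_i=0$ if $\tau_i=0$. Put $\bar\varepsilon=W\bar v$. Suppose that each matrix*

$$\Pi_i(t)=\operatorname{sym}\Big[-\bar\varepsilon_i(t)\bar v_i(t)^T+\int_{t-\tau_i}^t\psi_i(t)\psi_i(s)\,\bar\varepsilon_i(t)\bar\varepsilon_i(s)^Tds\Big]$$

*has a positive definite mean. Then, for every $\delta>0$, there are regressors $\phi_i\in\mathbb R^{p_i+1}$ with $|\phi_i|^2\le\psi_i^2+\delta$, a number $\mu>0$ and a solution of (7) such that*

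$$S_i(t)\succeq e^{2\mu t}I\quad(t\ge0),\qquad \limsup_{t\to\infty}e^{-\mu t}|\varepsilon_i(t)|>0,\qquad i=1,\dots,m. \tag{12}$$

*Proof.* Choose $c>0$ so that every mean is at least $2cI$. Let $R$ be large and put $\mu=c/R^2$. Below, $C$ denotes constants that do not depend on $R$ or $t$.

Prescribe $v(t)=e^{\mu t}\bar v(t)$ for $t\ge0$ and $v(t)=0$ for $t<0$, and let $\varepsilon=Wv$. For $t\ge0$,

$$|e^{-\mu t}\varepsilon(t)-\bar\varepsilon(t)|\le C\int_0^\infty\|G(\eta)\|(1-e^{-\mu\eta})\,d\eta+C\int_t^\infty\|G(\eta)\|\,d\eta. \tag{13}$$

Since $v$ and $\varepsilon$ are now fixed, the agents can be constructed separately, and we drop the index $i$.

Set $\Theta(t)=R\,[\,I\ \ 0\,]$ for $t\le0$, and $\phi(t)=0$ for $t<0$. While $\Theta$ has full row rank, let $\Theta^+=\Theta^TS^{-1}$, and let $b(t)$ be a continuous unit vector spanning $\ker\Theta(t)$. For $t\ge0$, define

$$\phi(t)=\Theta(t-\tau)^+v(t)+\psi(t)\,b(t-\tau),\qquad \dot\Theta=-\varepsilon\phi^T. \tag{14}$$

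This is solved by steps if $\tau>0$, and it is an ordinary differential equation if $\tau=0$. It gives $\Theta(t-\tau)\phi(t)=v(t)$, so (7) holds.

Consider the largest time interval, starting at $-\infty$, on which

$$S(t)\succeq\tfrac14R^2e^{2\mu t}I. \tag{15}$$

On this interval, $\|\Theta(t)^+\|\le2e^{-\mu t}/R$. Hence the first term of $\phi$ has norm at most $C/R$, and $\|\dot\Theta\|\le Ce^{\mu t}$. Differentiating $\Theta b=0$ and $|b|=1$ gives $\dot b=-\Theta^+\dot\Theta b$, so $|\dot b|\le C/R$. Therefore

$$|\phi(t)^T\phi(s)-\psi(t)\psi(s)|\le C/R\qquad(0\le s\le t\le s+\tau).$$

Substituting this and (13) into (9) yields

$$\dot S(t)=2e^{2\mu t}\big(\Pi(t)+E(t)\big).$$

Here $\|E(t)\|\le C$. Moreover, there is a time $t_1$, independent of $R$, such that $\|E(t)\|\le c$ for $t\ge t_1$ and all large $R$.

The zero-mean part of $\Pi$ has a bounded primitive. By integration by parts, it contributes at most $Ce^{2\mu t}$ in norm to $S(t)$. Consequently,

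$$S(t)\succeq\Big(R^2+\frac c\mu(e^{2\mu t}-1)-Ce^{2\mu t}\Big)I=(R^2-C)e^{2\mu t}I.$$

For large $R$, this is strictly stronger than (15). The construction therefore continues for all time, and the first part of (12) holds.

The two terms of $\phi$ are orthogonal, so $|\phi|^2\le\psi^2+C/R^2$. Finally, $\bar\varepsilon_i$ is not zero, because $\Pi_i$ has a positive mean. For large $R$, (13) then gives the second part of (12). ∎

**Theorem 1.** *Under Assumption 2, the agents in (7) are compatible at $\ell$ if and only if $C(\ell)$ holds. More precisely:*

*(a) Let $C(\ell)$ hold, and let the integrals in (8) be at most $\ell_i'\le\ell_i$ for $t\in[0,T]$. Then $V=\frac12\sum_i\operatorname{tr}(D_iS_i)$ satisfies*

$$V(T)+\sum_i(\ell_i-\ell_i')\int_0^T\varepsilon_i^TD_i\varepsilon_i\,dt\le V(0)+\int_{-\infty}^0\varepsilon^TDv\,dt. \tag{16}$$

*This part does not need Assumption 2.*

*(b) Let $C(\ell)$ fail, and set $\tau_i=0$ wherever $\ell_i=0$. For all sufficiently small positive values of the other delays, there are bounded regressors $\phi_i\in\mathbb R^{p_i+1}$ with $\tau_i|\phi_i|^2\le\ell_i$ for which a solution satisfies (12).*

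*(c) If all agents are single-axis, (b) holds for arbitrary positive values of those delays, with $\tau_i|\phi_i|^2\le\frac43\ell_i$.*

*(d) If $C(0)$ fails, then for arbitrary delays, (12) occurs with regressors of arbitrarily small supremum norm.*

*Proof.* The equivalence follows from (a) and (b). The proof has three steps.

**Step 1: the energy bound.** Write $|\varepsilon_i|_D^2=\varepsilon_i^TD_i\varepsilon_i$. We have

$$\big|\phi_i(t)^T\phi_i(s)\;\varepsilon_i(t)^TD_i\varepsilon_i(s)\big|\le\tfrac12|\phi_i(s)|^2|\varepsilon_i(t)|_D^2+\tfrac12|\phi_i(t)|^2|\varepsilon_i(s)|_D^2. \tag{17}$$

Integrate over $0\le t\le T$ and $t-\tau_i\le s\le t$. When either variable is fixed, the other ranges over part of one window of length $\tau_i$. The integral is thus at most $\ell_i'\int_{-\tau_i}^T|\varepsilon_i|_D^2dt$, and (9) gives

$$V(T)\le V(0)-\int_0^T\varepsilon^TDv\,dt+\sum_i\ell_i'\int_{-\tau_i}^T|\varepsilon_i|_D^2\,dt.$$

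Apply Parseval's identity and (10) to the input $v$ truncated at time $T$. By causality and $DL\succeq0$,

$$\int_{-\infty}^T\varepsilon^TDv\,dt\ge\sum_i\ell_i\int_{-\infty}^T|\varepsilon_i|_D^2\,dt.$$

The last two inequalities imply (16).

**Step 2: short delays.** Take the sinusoids of Lemma 1. Let $\bar v$ have period $NT_0$ and equal $\operatorname{Re}(z_qe^{j\omega_qt})$ on $[(q-1)T_0,qT_0)$. Since $G$ is integrable, the mean absolute difference between $\bar\varepsilon$ and $\operatorname{Re}(y_qe^{j\omega_qt})$ on this segment tends to zero as $T_0\to\infty$.

Let $\psi_i=\sqrt{\kappa_i/\tau_i}$ for a constant $\kappa_i\ge0$, with $\kappa_i=\psi_i=0$ if $\tau_i=0$. For a sinusoid $f(t)=\operatorname{Re}(ye^{j\omega t})$, the mean of $\operatorname{sym}[f(t)f(t-\eta)^T]$ is $\frac12\cos(\omega\eta)\operatorname{Re}(yy^*)$. Hence, as $T_0\to\infty$, the mean of $\Pi_i$ tends to

$$\frac1{2N}\sum_q\operatorname{sym}\operatorname{Re}\big(\kappa_i\,\chi(\omega_q\tau_i)\,y_{qi}y_{qi}^*-y_{qi}z_{qi}^*\big),\qquad \chi(a)=\frac{\sin a}a. \tag{18}$$

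For each agent with $\ell_i>0$, choose $\kappa_i$ slightly below $\ell_i$. By (11), the matrices (18) are positive definite for all sufficiently small delays. Take $T_0$ large and apply Lemma 2 with a small $\delta$. This proves (b). If $C(0)$ fails, the choice $\psi_i=0$ works for all delays, which proves (d).

**Step 3: arbitrary delays.** For single-axis agents, use instead $\psi_i=\sqrt{\kappa_i/\tau_i}\,\operatorname{sign}\operatorname{Re}(y_{qi}e^{j\omega_qt})$ on the $q$th segment. Expand $|\cos t|=\sum_lc_le^{2jlt}$, so that $c_0^2=4/\pi^2$ and $\sum_lc_l^2=1/2$. The limit (18) now holds with

$$\chi(a)=2c_0^2+2\sum_{l\ne0}c_l^2\,\frac{\sin2la}{2la}\ \ge\ \frac8{\pi^2}-\frac14\Big(1-\frac8{\pi^2}\Big)>0.76,$$

where $\sin a/a\ge-1/4$ was used. Take $\kappa_i=\ell_i/0.76$. Then (11) makes (18) positive. Since $1/0.76<4/3$, Lemma 2 proves (c). ∎

**Corollary 1 (one shared error).** *Let single-axis agents all learn from $\varepsilon=\sum_iw_iv_i$, where no $w_i$ is identically zero. They are compatible at $\ell$ if and only if there are constants $d_i>0$ and one transfer function $w$ such that*

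$$w_i=d_iw\quad\text{for all }i,\qquad \sum_id_i\ell_i\le\nu(w).$$

*If the paths $w_i$ are not positive multiples of each other, exponential growth occurs for all delays, with arbitrarily small regressors.*

*Proof.* Assumption 2 holds, since each agent affects every error. With $f=\sum_id_iz_i$ and $g=\sum_iw_i(j\omega)z_i$, inequality (10) reads $\operatorname{Re}(\bar fg)\ge(\sum_id_i\ell_i)|g|^2$. If these two linear forms were independent, we could choose $f=1$ and $g=-1$. Hence $g=w(j\omega)f$ for some $w$, and the inequality becomes $\operatorname{Re}w\ge(\sum_id_i\ell_i)|w|^2$. The last claim is Theorem 1(d). ∎

**Corollary 2 (the delay limit).** *Consider one single-axis agent with $0<\nu=\nu(w)<\infty$. Let $\tau^*(g)$ be the supremum of the numbers $T$ such that the parameters are bounded whenever $\tau\le T$ and $|\phi|^2\le g$. Then*

$$\nu\le g\,\tau^*(g)\le\tfrac43\nu,\qquad \lim_{g\to\infty}g\,\tau^*(g)=\nu.$$

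*If the infimum defining $\nu$ is attained at $\omega=0$, then $\tau^*(g)=\nu/g$ for all $g>0$.*

*Proof.* The displayed claims follow from Theorem 1(a), (c) and (b), respectively. For the last claim, let $\nu<\kappa<g\tau$. Then (18) is positive for a single sinusoid of sufficiently low frequency, and Lemma 2 applies. ∎

For $w=1$, the model is $\dot\theta(t)=-\phi(t)\phi(t)^T\theta(t-\tau)$. The sharp bound on the load is $3/2$ for scalar $\phi$ [17]. By Corollary 2 and its proof, it is $1$ in every higher dimension.

**Corollary 3 (symmetry is necessary).** *Let Assumption 2 hold, and let $j\omega W(j\omega)$ tend to a real matrix $J$ as $\omega\to\infty$. If the agents are compatible at some $\ell$, then $DJ$ is symmetric for some block diagonal $D\succ0$.*

*Proof.* By (10), $\omega(DW+W^*D)\succeq0$. In the limit, $-j(DJ-J^TD)\succeq0$. This matrix has zero trace, so it is zero. ∎

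For one multi-axis agent, the scaled symmetry used in [14] therefore cannot be dropped under Assumption 2. Three single-axis agents must satisfy $J_{12}J_{23}J_{31}=J_{21}J_{32}J_{13}$. A generic coupling of relative degree one violates this, however weak it is.

*Remark 1.* For the flight director, Corollary 1 gives the condition $\ell_h+\ell_a\le\nu$. For the direct autopilot, the paths are $w$ and $wF$. If $A\ne A_m$, then $K\ne0$, and controllability shows that the kernel in (6) is not zero. Thus $F$ is not constant, and the pair is incompatible at every load.

## V. CLOSED LOOP RESULTS

Theorem 1 treats the regressors as arbitrary signals. This describes the whole loop when the adapted parameters are feedforward gains on external signals. In (1)–(3), the regressors are generated by the loop itself, so separate arguments are needed. Assumption 1 is in force throughout this section.

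**Lemma 3.** *Let $r$ have period $T>0$, and consider the pilot alone or with the direct autopilot. Suppose that the linear system obtained from (3) and (5) by replacing each $\phi_i$ with $\phi_i^\circ$ has a nonzero complex solution on $\mathbb R$ of the form $e^{\sigma t}Y(t)$, with $\operatorname{Re}\sigma>0$ and $Y$ of period $T$. Then the ideal solution is unstable.*

*Proof.* Replace $T$ by a multiple larger than $2\tau$. On $[0,T]$, the loop is a Volterra system that is polynomial in the unknowns and the initial data. Its linearization is uniquely solvable, since $k^*\ne0$. By the implicit function theorem, the period map is smooth near the ideal solution.

The parameter errors and $\varepsilon$ vanish on the ideal solution, so the linear system in the statement is the linearization of (3) and (5). Given its solution, put $\delta x=e$ and define $\delta u$ by the linearization of (4). Equation (5) then gives the linearization of (1). Solving the latter over $[t-\tau,t]$ gives the linearization of (2). Hence the derivative of the period map has the eigenvalue $e^{\sigma T}$.

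A fixed point of a $C^2$ map on a Banach space is unstable if the derivative there has spectral radius greater than one [18, Theorem 5.1.5]. ∎

### A. The pilot alone or with a flight director

Let $w_1=B_m^TPB_m>0$, and write $1/w(s)=s/w_1+\nu_\infty+O(1/s)$ as $s\to\infty$. Then $\nu\le\nu_\infty$, with equality when $n=1$.

**Theorem 2.** *(a) Consider the pilot alone or with the flight director, for any $\tau>0$. If the loads of the signals $\Gamma_i^{1/2}\phi_i^\circ$ sum to less than $\nu$, then the ideal solution is stable, and $e(t)\to0$ for all nearby initial data.*

*(b) Consider the pilot alone, and let $\ell>\nu_\infty$. For every sufficiently small $\tau$, the ideal solution is unstable for a constant command that produces the load $\ell$.*

*Proof.* (a) Choose $\rho>0$ so that the bounds $|\phi_i-\phi_i^\circ|\le\rho$ imply loads at most $\ell_i'$, with $\sum\ell_i'<\nu$. Choose $\ell_i>\ell_i'$ with $\sum\ell_i=\nu$. Then (10) holds with $D=I$.

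Let the initial deviation have size $\delta$. All deviations are $O(\delta)$ on $[0,2\tau]$. We apply Theorem 1(a) with the time origin at $t=\tau$. The required past input exists and is $O(\delta)$. Indeed, controllability lets us steer $e$ from zero to $e(0)$, and on $[0,\tau]$ the input in (5) can be taken as $k^*(u-u^\circ)(t-\tau)-Ke(t)$.

Suppose that $|\phi_i-\phi_i^\circ|\le\rho$ up to time $T$. By (16), the parameter errors are $O(\delta)$, uniformly in $T$. So are the $v_i$, and so is $e$ by (5). Equation (4) gives $u-u^\circ=O(\delta)$ up to time $T-\tau$. Hence $\phi_i-\phi_i^\circ=O(\delta)$ up to time $T$. For small $\delta$, the level $\rho$ is never reached and $k$ stays near $k^*$. This proves existence for all time and stability.

By (16), $\varepsilon\in L^2$. Equations (9) and (17) then bound $\int_\tau^T\varepsilon(v_h+v_a)\,dt$ from above, uniformly in $T$. Since

$$\frac d{dt}\,e^TPe=-e^TQe+2\varepsilon(v_h+v_a),$$

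we obtain $e\in L^2$. As $\dot e$ is bounded, $e(t)\to0$.

(b) The ideal regressor is constant, nonzero and proportional to $r$, so any positive load can be produced. The linear system of Lemma 3 has a solution proportional to $e^{st}$ whenever

$$s/w(s)+(\ell/\tau)e^{-s\tau}=0. \tag{19}$$

With $s=\zeta/\sqrt\tau$, this becomes $\zeta^2/w_1+\ell+\sqrt\tau(\nu_\infty-\ell)\zeta+O(\tau)=0$, locally uniformly for $\zeta\ne0$. Its simple root $j\sqrt{\ell w_1}$ at $\tau=0$ continues to

$$\zeta=j\sqrt{\ell w_1}+\tfrac12\sqrt\tau\,w_1(\ell-\nu_\infty)+O(\tau).$$

Thus $\operatorname{Re}s>0$ for small $\tau$, and Lemma 3 applies. ∎

### B. The pilot with a direct autopilot

If $A\ne A_m$, then $\operatorname{Im}F(j\omega)=\int_0^\tau Ke^{A\eta}B_m\sin(\omega\eta)\,d\eta$ is a nonzero entire function of $\omega$. The next theorem therefore covers all positive frequencies outside a discrete set.

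**Theorem 3.** *Let $A\ne A_m$ and $\tau>0$. Let $r=\cos\omega t$, where $\omega>0$, the number $F(j\omega)$ in (6) is not real, and $j\omega$ is not an eigenvalue of $A$. There is a nonempty open set of pairs $(\Gamma_h,\Gamma_a)$ such that, for each pair and all sufficiently small $\gamma>0$, the gains $\gamma\Gamma_h$ and $\gamma\Gamma_a$ have the following properties.*

*(a) The autopilot alone ($u\equiv0$) keeps all signals bounded and achieves $e(t)\to0$ from every initial condition.*

*(b) The ideal solution is stable for the pilot alone, and for the pilot with the flight director.*

*(c) The ideal solution is unstable for the pilot with the direct autopilot.*

*Proof.* Part (a) is the classical result for delay-free model reference adaptive control [19], with ideal parameter $(K,1)$. Part (b) follows from Theorem 2(a), since the loads are $O(\gamma)$. Part (c) is proved by averaging, in three steps.

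**Step 1: the averaged operator.** Write $\phi_i^\circ=\operatorname{Re}(\Psi_ie^{j\omega t})$, and evaluate $w$ and $F$ at $j\omega$. Constant parameter columns $c=(c_h,c_a)$ produce, in the linear system, the error $\operatorname{Re}(ze^{j\omega t})$ with

$$z=Zc:=w\,(\Psi_h^Tc_h+F\Psi_a^Tc_a).$$

The mean of the resulting update is $-\gamma Uz$, where $(Uz)_i=\frac12\Gamma_i\operatorname{Re}(\Psi_i\bar z)$. The operator $M=UZ$ has finite rank. Its nonzero eigenvalues, with multiplicities, are those of the real-linear map

$$ZUz=\tfrac14w\big[(\alpha_h+F\alpha_a)z+(\beta_h+F\beta_a)\bar z\big]$$

on $\mathbb C$, where $\alpha_i=\Psi_i^T\Gamma_i\bar\Psi_i$ and $\beta_i=\Psi_i^T\Gamma_i\Psi_i$. This map has negative determinant if

$$|\beta_h+F\beta_a|>|\alpha_h+F\alpha_a|. \tag{20}$$

In that case, $-M$ has a simple real eigenvalue $\mu_0>0$.

**Step 2: the gains.** The real and imaginary parts of each $\Psi_i$ are linearly independent. For the pilot, $u^\circ\ne0$ because $j\omega$ is not an eigenvalue of $A$, so the last component of $\Psi_h$ is a nonzero multiple of $e^{j\omega\eta}$. For the autopilot, $\Psi_a=e^{-j\omega\tau}(\xi(j\omega),1)$, and $\xi(j\omega)$ is not real, because $(j\omega I-A_m)\xi=B_m$ is real and nonzero.

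We can therefore choose real vectors $g_i$ with $\Psi_h^Tg_h=1$ and $F(\Psi_a^Tg_a)^2=1$. For $\Gamma_i=g_ig_i^T$, the two sides of (20) are $2$ and $\big|1+F/|F|\big|<2$. The strict inequality persists for $\Gamma_i=g_ig_i^T+\delta I$ with small $\delta>0$, and in a neighborhood of this pair.

**Step 3: a growing solution.** Seek parameter columns $e^{\gamma\mu t}Y(t)$, with $Y$ of period $2\pi/\omega$. The linear system becomes

$$\dot Y=-\gamma(\mu Y+\mathcal M_{\gamma\mu}Y).$$

Here $\mathcal M_\sigma$ is a bounded operator on continuous periodic functions. It is analytic in $\sigma$ near zero, since the impulse responses of $w$ and $wF$ decay exponentially. For constant $c$, the mean of $\mathcal M_0c$ is $Mc$.

Let $\mathcal I$ take the zero-mean primitive of the zero-mean part of a function. For small $\gamma$, the equation

$$Y=c-\gamma\mathcal I(\mu Y+\mathcal M_{\gamma\mu}Y)$$

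has a unique solution $Y=(I+O(\gamma))c$. It solves the differential equation if the mean of $\mu Y+\mathcal M_{\gamma\mu}Y$ is zero. This condition has the form $(\mu I+M+O(\gamma))c=0$ and is smooth in $(\mu,\gamma)$. Since $\mu_0$ is simple and isolated, the implicit function theorem gives a solution with $c\ne0$ and $\mu=\mu_0+O(\gamma)>0$. Lemma 3 completes the proof. ∎

*Remark 2.* If either agent is frozen, the map $ZU$ has positive determinant, because $|\beta_i|<\alpha_i$. Its trace has the sign of $\operatorname{Re}w$ or of $\operatorname{Re}(wF)$. Hence, where $\operatorname{Re}(wF)>0$, the averaged system has a growing mode only when both agents learn.

### C. A numerical example

Take the plant $4/(s+1)$ and the delay $\tau=0.3$ s from the experiments of [1]. For simplicity, absorb the neuromuscular lag into the delay, and use the first order reference model $A_m=-4.5$, $B_m=4.5$. With $P=1/4.5^2$, we have $w=1/(s+4.5)$ and $\nu=4.5$.

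For the pilot alone, with $\Gamma_h=I$ and a constant command, $x^\circ=r$ and $u^\circ=r/4$. The load is $0.3244\,r^2$, so Theorem 2(a) guarantees stability for $|r|\le3.72$. By the Nyquist criterion, (19) has a root in the right half plane once the load exceeds $4.5\,a/\sin a\approx5.265$, where $a\in(0,\pi/2)$ solves $a\tan a=1.35$. The ideal solution is therefore unstable for $|r|\ge4.03$.

At $\omega=1.5$ rad/s, the highest command frequency in [1], equation (6) gives $F\approx1.879-0.191j$. This phase mismatch of about six degrees is enough for Theorem 3 to apply. Since $\operatorname{Re}(wF)>0$, Remark 2 applies as well.

## VI. SUMMARY

A necessary and sufficient condition is obtained for irreducibly coupled gradient learners with constant delays to remain bounded for all regressors within given loads. For a shared scalar error, the paths of the agents must be proportional, and their weighted loads must fit within one passivity margin. An adaptive flight director meets the first requirement. A direct adaptive autopilot violates it at every positive pilot delay when $A\ne A_m$, and for suitable gain matrices the resulting instability appears in the nonlinear loop at arbitrarily slow adaptation.

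Exponential divergence is proved for the error model with freely chosen regressors. The results for the nonlinear loop are local, and they do not say where a trajectory goes after it leaves the ideal solution. No experiments with human operators are reported here.

## REFERENCES

[1] S. S. Tohidi and Y. Yildiz, "A control theoretical adaptive human pilot model: Theory and experimental validation," arXiv:2007.10216, 2020.

[2] D. T. McRuer and H. R. Jex, "A review of quasi-linear pilot models," *IEEE Trans. Human Factors in Electronics*, vol. 8, 1967.

[3] R. A. Hess, "Modeling pilot control behavior with sudden changes in vehicle dynamics," *J. Aircraft*, vol. 46, 2009.

[4] S.-I. Niculescu and A. M. Annaswamy, "An adaptive Smith-controller for time-delay systems with relative degree $n^*\le2$," *Systems & Control Letters*, vol. 49, 2003.

[5] Y. Yildiz, A. Annaswamy, I. V. Kolmanovsky, and D. Yanakiev, "Adaptive posicast controller for time-delay systems with relative degree $n^*\le2$," *Automatica*, vol. 46, 2010.

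[6] R. Ortega and R. Lozano, "Globally stable adaptive controller for systems with delay," *Int. J. Control*, vol. 47, 1988.

[7] T. Yucelen, Y. Yildiz, R. Sipahi, E. Yousefi, and N. Nguyen, "Stability limit of human-in-the-loop model reference adaptive control architectures," *Int. J. Control*, vol. 91, 2018.

[8] A. Habboush and Y. Yildiz, "An adaptive human pilot model for adaptively controlled systems," *IEEE Control Systems Letters*, vol. 6, 2022.

[9] P. A. Ioannou, "Decentralized adaptive control of interconnected systems," *IEEE Trans. Automatic Control*, vol. 31, 1986.

[10] S. J. Elliott and C. C. Boucher, "Interaction between multiple feedforward active control systems," *IEEE Trans. Speech and Audio Processing*, vol. 2, 1994.

[11] "Teaming without capitulation: Measuring how human-AI teams co-adapt," arXiv:2612.29398, 2026.

[12] B. D. Riedle and P. V. Kokotović, "A stability-instability boundary for disturbance-free slow adaptation with unmodeled dynamics," *IEEE Trans. Automatic Control*, vol. 30, 1985.

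[13] B. D. O. Anderson et al., *Stability of Adaptive Systems: Passivity and Averaging Analysis*. MIT Press, 1986.

[14] I. Barkana, M. C. M. Teixeira, and L. Hsu, "Mitigation of symmetry condition in positive realness for adaptive control," *Automatica*, vol. 42, 2006.

[15] A. Megretski and S. Treil, "Power distribution inequalities in optimization and robustness of uncertain systems," *J. Mathematical Systems, Estimation, and Control*, vol. 3, 1993.

[16] J. S. Shamma, "Robust stability with time-varying structured uncertainty," *IEEE Trans. Automatic Control*, vol. 39, 1994.

[17] T. Yoneyama, "On the 3/2 stability theorem for one-dimensional delay-differential equations," *J. Mathematical Analysis and Applications*, vol. 125, 1987.

[18] D. Henry, *Geometric Theory of Semilinear Parabolic Equations*, Lecture Notes in Mathematics 840. Springer, 1981.

[19] K. S. Narendra and A. M. Annaswamy, *Stable Adaptive Systems*. Prentice Hall, 1989.
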